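# Whether knowledge gradient exploration learns an optimal policy is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline knowledge gradient (KG) policy of Ryzhov, Mes, Powell and van den Berg uses correlated Bayesian beliefs to guide exploration in approximate dynamic programming. Its analysis concerns visits to states, which leaves open whether it tries every action and whether it learns an optimal policy. We show that both questions are undecidable, already for a fixed finite deterministic problem with a lookup-table approximation and a one-factor Gaussian prior. Only the prior covariance varies between instances. In the instances where learning fails, every state is visited with positive frequency, yet the learned policy earns an arbitrarily small fraction of the optimal value. In those where it succeeds, the training time has no computable bound, whereas random exploration succeeds in bounded expected time. The proof makes KG execute an arbitrary computation, using state-dependent action sets and exactly tied initial value estimates. It extends to online KG. We also give a three-state counterexample to the state exploration theorem under the hypotheses of the 2015 manuscript.

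## 1 Introduction

Approximate dynamic programming (ADP) estimates a value function along a trajectory that the algorithm itself selects (Powell, 2011). The resulting policy therefore depends on how the algorithm explores. Ryzhov et al. (2015), abbreviated RMPB below, place a correlated Gaussian prior on the value function and choose actions by their one-step value of information. The offline version of this knowledge gradient (KG) policy is used for training, after which one implements the policy that is greedy for the final estimates.

Theorem 3.1 of RMPB asserts that offline KG visits every state infinitely often. Their Proposition 3.4 adds that a state-action pair can be abandoned only if all pairs immediately downstream are visited infinitely often, and their Corollary 3.1 addresses problems with a do-nothing action. They point out that this does not establish consistency. One would like to know when every pair is explored, when the trained policy is optimal, and how long training must last.

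Without a physical state, such questions have good answers. In ranking and selection, KG finds the best alternative in the limit (Frazier et al., 2008, 2009), and its sampling rates under independent beliefs have finite-time bounds (Li & Gao, 2022). Chen & Ryzhov (2020) develop a consistency theory for approximate Bayesian updates. Known negative results include incomplete learning in online problems (Brezzi & Lai, 2000) and the selection of dominated actions by online KG (Edwards et al., 2016). With a physical state, dithering strategies and some local count-based rules can need exponential time (Osband et al., 2019; Akash et al., 2016). To our knowledge, no undecidability result is known for KG.

Our construction uses the defining feature of RMPB's policy: an action is valued by what it reveals about the decision at the *next* state. Suppose that the actions there have equal estimates. If they also have equal sample counts, a new observation moves their estimates in parallel, and its value is exponentially small. If the counts differ by even one, its value is only polynomially small. KG can thus test two unbounded integers for equality, and it can use the posterior covariance matrix as memory. The difficulty is that an exponentially small value eventually matters if part of the process is neglected. The computation must therefore keep passing through all of its own components without disturbing its result.

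Several ingredients are borrowed. Counter machines are due to Minsky (1967). Computation by one agent routed through switches appears in Chalcraft & Greene (1994) and Ani et al. (2020). Our Proposition 3.2 is a discrete variant of the idea, due to Gamarnik & Katz (2010), of simulating counter machines by reflected linear dynamics. The closest result in spirit is that of Andrade et al. (2022), who show that replicator dynamics in games are Turing complete.

Our contributions, all for lookup-table beliefs, are as follows. 1) We construct a fixed problem on which offline KG visits every state with positive frequency, but deciding from the prior whether it visits every state-action pair infinitely often is $\Pi^0_2$-complete. 2) We construct a fixed problem on which it is undecidable whether offline KG learns an optimal policy, and on which successful training times exceed every computable bound. 3) We obtain an analogous result for online KG. 4) We show that Theorem 3.1 of RMPB is false under its stated hypotheses. The first three results use priors that are free of the defect behind the fourth.

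Section 2 describes the model and computes the KG factors. Section 3 proves the main results, and Section 4 treats online KG and the counterexample. We use no theorem of RMPB. All references to their numbering and hypotheses concern the 2015 manuscript, rather than its 2019 journal revision.

## 2 Main concepts: model and KG factors

We first state the algorithm for deterministic problems, and then specialize it to a class of priors with an explicit posterior.

### 2.1 Overview of the algorithm

A deterministic decision process is a finite directed graph whose vertices are the states. Its edge set $E$ consists of the state-action pairs, which serve as post-decision states. Let $\mathcal X(S)$ be the set of edges leaving $S$. Edge $e$ leads to state $h(e)$ and earns $C(e)$, and rewards are discounted by $\gamma\in(0,1)$. Beliefs about the post-decision values have mean $\bar V^n\in\mathbb R^E$ and covariance $\Sigma^n$. We write $\bar Q^n(e)=C(e)+\gamma\bar V^n(e)$.

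The following collects Assumptions 3.1–3.3 of RMPB. It holds in all our examples.

**Assumption 2.1.** *The matrix $\Sigma^0$ is nonsingular and has no zero entries. The graph is strongly connected. Every state also offers a retirement action of known value zero, which is not in $E$ and is not used in offline training.*

We take the noise variance to be 1. After choosing $e=e^n$, the algorithm observes
$$\hat v^{n+1}=\max\Big\{0,\max_{y\in\mathcal X(h(e))}\bar Q^n(y)\Big\}$$
and updates
$$\bar V^{n+1}=\bar V^n+\frac{\hat v^{n+1}-\bar V^n(e)}{1+\Sigma^n(e,e)}\,\Sigma^n(\cdot,e),\qquad
\Sigma^{n+1}=\Sigma^n-\frac{\Sigma^n(\cdot,e)\,\Sigma^n(e,\cdot)}{1+\Sigma^n(e,e)}.\tag{1}$$

Let $Z$ be standard normal with density $\phi$, and let $b^n(e,y)=\gamma\Sigma^n(e,y)/\sqrt{1+\Sigma^n(e,e)}$. The KG factor of $e$ is
$$\nu^n(e)=\mathbb E\max\Big\{0,\max_{y\in\mathcal X(h(e))}\big(\bar Q^n(y)+b^n(e,y)Z\big)\Big\}-\max\Big\{0,\max_{y\in\mathcal X(h(e))}\bar Q^n(y)\Big\}.\tag{2}$$
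Offline KG maximizes $\nu^n(e)$ over $\mathcal X(S^n)$. Online KG maximizes $\bar Q^n(e)+\gamma\nu^n(e)$, with retirement scoring zero.

Let $J^N$ be the discounted reward, from the initial state $S^0$, of the policy that is greedy for $\bar Q^N$. This is RMPB's measure of offline performance. Let $J^*$ be the optimal value from $S^0$. None of our results depends on how ties are broken.

### 2.2 One-factor beliefs

Given integers $m_e\ge1$ with $\sum_e1/m_e\le1/2$, and loadings $\ell_e\in(0,1]$, a *one-factor prior* has covariance
$$\Sigma^0=\big(\operatorname{diag}(m)-\ell\ell^T\big)^{-1}.$$
Let $N^n_e$ be the number of times $e$ was chosen before time $n$. We call $M^n_e=m_e+N^n_e$ the *count* of $e$, and usually omit the time index.

By (1), $(\Sigma^n)^{-1}=\operatorname{diag}(M)-\ell\ell^T$. The Sherman–Morrison formula gives
$$\Sigma^n(e,y)=\frac{1_{\{e=y\}}}{M_e}+\kappa\frac{\ell_e\ell_y}{M_eM_y},\qquad \kappa=\Big(1-\sum_e\frac{\ell_e^2}{M_e}\Big)^{-1}\in(1,2].\tag{3}$$
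Thus $\Sigma^n$ is positive definite with positive entries. For $y\ne e$,
$$b^n(e,y)=\frac{\gamma\kappa\ell_e\ell_y}{g_eM_y},\qquad g_e=\sqrt{M_e^2+M_e+\kappa\ell_e^2}\in[M_e,2M_e].\tag{4}$$

Call a state *balanced* if all its outgoing edges have the same count. A state with one outgoing edge is always balanced. Define $\psi(b)=\mathbb E(bZ-1)^+$ for $b>0$. This function is strictly increasing, and $\psi(b)\le b\phi(1/b)$.

**Proposition 2.1.** *Suppose that $e\notin\mathcal X(h(e))$, and that $\bar Q^n(y)=1$ and $\ell_y=1$ for all $y\in\mathcal X(h(e))$.*

1. *If $h(e)$ is balanced with common count $M'$, then $\nu^n(e)=\psi\big(\gamma\kappa\ell_e/(g_eM')\big)$.*
2. *If $y,y'\in\mathcal X(h(e))$ have different counts, then $\nu^n(e)\ge\phi(0)\gamma\kappa\ell_e/(g_eM_yM_{y'})$.*

**Proof:** In the first case all slopes in (2) have the same value $b$, so $\nu^n(e)=\mathbb E(1+bZ)^+-1=\psi(b)$. In the second case, keeping only the lines for $y$ and $y'$ gives $\nu^n(e)\ge\phi(0)|b^n(e,y)-b^n(e,y')|$. Now use (4) and $|1/M_y-1/M_{y'}|\ge1/(M_yM_{y'})$. $\square$

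## 3 Analysis of offline KG

We show that offline KG executes any counter program with two regularity properties. We then construct a universal program with these properties and deduce the main results.

### 3.1 Counter programs as decision processes

A *counter program* is a finite list of instructions acting on nonnegative integer counters. There are three kinds:

- A *jump* passes to its successor.
- An *increment* adds one to a counter and passes to its successor.
- A *test* of a counter has two successors. If the counter is positive, the test *succeeds*, subtracts one, and passes to the first. Otherwise it *fails* and passes to the second.

A program is *single-use* if each counter appears in exactly one increment and exactly one test. An infinite run is *$K$-fair* if, among any $K$ consecutive executed instructions, every instruction occurs and every test succeeds at least once.

We turn a single-use program into a graph. Each instruction $i$ has an *entry state* $H_i$. A jump from $i$ to $j$ gives an edge $H_i\to H_j$. Each counter has six states $R,T,F,U,I,D$ of its own. Suppose that its increment $i$ has successor $j$, and that its test $i'$ has successors $j'$ on success and $j''$ on failure. The edges are:

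| State | $H_i$ | $H_{i'}$ | $R$ | $T$ | $F$ | $U$ | $I$ | $D$ |
|---|---|---|---|---|---|---|---|---|
| Leads to | $F$ | $R$ | $T,\ H_{j''}$ | $F,\ D$ | $U,\ I$ | $T$ | $H_j$ | $H_{j'}$ |

We name edges by their endpoints and call $RH_{j''}$ a *failure edge*. The instructions are represented by the walks
$$\begin{aligned}
\text{increment:}&\quad H_i,F,U,T,F,I,H_j;\\
\text{successful test:}&\quad H_{i'},R,T,D,H_{j'};\\
\text{failed test:}&\quad H_{i'},R,H_{j''}.
\end{aligned}\tag{5}$$
Every edge earns $1-\gamma$, and $\bar V^0\equiv1$. This prior mean is the true value function.

Given $K$, let $\Lambda=K+3$ and $\theta=1/(4\Lambda^2)$. Let $m_0\ge2|E|$ be any integer such that
$$\exp(-\xi^2/8)<\frac{\phi(0)\gamma\theta}{2\Lambda^3\xi^3}\qquad\text{for all }\xi\ge m_0.\tag{6}$$
Let $m_1$ be $m_0$ plus the largest initial counter value. We use the following one-factor prior.

- For a counter with initial value $c_0$, the edges $FU,FI,UT,TF$ have $m_e=m_1+c_0$, and $IH_j$ has $m_e=m_1+c_0+1$.
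- Failure edges have $m_e=m_0$. All remaining edges have $m_e=m_1$.
- The edges $RT$ have loading $\theta$. All others have loading 1.

**Proposition 3.1.** *If the run of a single-use program is $K$-fair, then offline KG, started at the entry state of the initial instruction, executes that run according to (5). Every choice is strict, and $\bar V^n=\bar V^0$ throughout.*

*Suppose that one failure edge is redirected to an arbitrary entry state, and that its reward and prior mean are changed so that its estimate $\bar Q^0$ is at most 1. Then the same conclusions hold up to and including the first selection of that edge.*

**Proof:** While $\bar V^n=\bar V^0$, every observation equals 1, so (1) leaves the mean unchanged. Choices arise only at states of types $R,T,F$. The edges out of these states never lead to a state of type $R$, so Proposition 2.1 applies to all of them.

We use induction along the run. Suppose that $s$ instructions have been completed, and let $\xi=m_1+\lfloor s/K\rfloor$. By fairness, every edge other than a failure edge has count at least $\xi$. Each walk in (5) uses an edge at most once. Hence, throughout the next instruction, all counts are at most $2m_1+s+2\le\Lambda\xi$.

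Consider an edge that is available at a choice. By Proposition 2.1, its KG factor is at least $\phi(0)\gamma\theta/(2\Lambda^3\xi^3)$ if it leads to an unbalanced state. If it leads to a balanced state, the factor is at most $\psi(2/\xi)\le\exp(-\xi^2/8)$. With (6), we obtain two rules.

- **(A)** An edge leading to an unbalanced state is preferred to one leading to a balanced state.
- **(B)** Among edges leading to balanced states, the one with larger $\ell_e/(g_eM')$ is preferred.

For each counter, we maintain the following invariant between instructions. The edges $FU,FI,UT,TF$ have a common count $p$, and $IH_j$ has count $p+1$. The edges $TD,DH_{j'}$ have a common count $q$. The value of the counter is $p-q$. This holds initially.

*Increment.* On the first arrival at $F$, its two edges have equal counts. The edges out of $U$ and $I$ have counts $p$ and $p+1$, so (B) selects $FU$. The policy reaches $T$ with $F$ unbalanced, and (A) selects $TF$. The edges out of $U$ and $I$ now both have count $p+1$, while $M_{FI}<M_{FU}$, so (B) selects $FI$. The invariant is restored with $p$ increased by one.

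*Test with $p>q$.* State $T$ is unbalanced, so (A) selects $RT$. At $T$, both $F$ and $D$ are balanced, with counts $p$ and $q$. Since also $M_{TD}=q<p=M_{TF}$, rule (B) selects $TD$. The invariant is restored with $q$ increased by one.

*Test with $p=q$.* Both edges out of $R$ lead to balanced states. The quantity in (B) is at most $\theta/\xi^2$ for $RT$, and at least $1/(2\Lambda^2\xi^2)$ for the failure edge. The failure edge is selected.

Jumps involve no choice, so the induction is complete.

For the last statement, the only property we used of the destination of a failure edge is that it is an entry state. The modified estimate is at most 1, so observations at its state $R$ still equal 1. It enters no KG factor used at a choice, since none of those edges leads to $R$. $\square$

### 3.2 A fair universal program

Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable sets. The set $\{k:W_k\ne\emptyset\}$ is undecidable, and $\{k:W_k\text{ is infinite}\}$ is $\Pi^0_2$-complete (Soare, 1987).

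Counter programs can compute every partial recursive function (Minsky, 1967). We can therefore fix a program $\mathcal M$, made of increments and tests, with the following behaviour when started with $k$ in its first counter and zero in the others:

1. It runs forever and executes a marked instruction $q^*$ exactly $|W_k|$ times.
2. Every counter is tested at zero infinitely often, and two distinct increments are each executed infinitely often.

Indeed, let each stage of $\mathcal M$ advance the enumeration of $W_k$ by one step, executing $q^*$ if a new element appears. Let it then perform two increments of a scratch counter, and move the contents of each counter to a spare counter and back. Every such move ends with a failed test.

The run of $\mathcal M$ need not be fair. To obtain fairness, we first replace its branching by arithmetic. A *network* has nodes $j=0,\dots,J$, with contents $z_j\ge0$, outputs $u_j$, and integer parameters $\beta_j,w_{ji}$. A *round* updates the nodes in order, always using the latest outputs:
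$$s_j=z_j+\beta_j+\sum_iw_{ji}u_i,\qquad z_j\leftarrow s_j^+,\qquad u_j\leftarrow s_j^-.\tag{7}$$
Here $s^\pm=\max\{\pm s,0\}$. We call $s_j-z_j$ the *input* of node $j$.

**Proposition 3.2.** *There is a network, initialized with one content equal to $k$ and all other data independent of $k$, whose outputs always lie in $\{0,1\}$. Its output $u_0$ equals 1 in exactly $|W_k|$ rounds. Every other output equals 1 in infinitely many rounds.*

**Proof:** Suppose that an integer affine expression $a$ in the outputs takes values in $\{0,1\}$. A node with content zero and input $-a$ outputs $a$ and keeps content zero. We say that it *copies* $a$.

For each instruction $q$ of $\mathcal M$, use three copying nodes, whose outputs we write as $1-x_q$, $1-x'_q$ and $1-y_q$, and a fourth node with output $v_q$. For each counter $c$ of $\mathcal M$, use a node with output $o_c$, and write $o=\sum_co_c$.

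At the start of a round, $x_q$ indicates the current instruction, node $c$ contains the value of counter $c$, and node $v_q$ contains $y_q$. Initially $y_q=0$, and the outputs not specified by these conditions are zero. The updates occur in the following order.

1. Node 0 copies $x_{q^*}$.
2. Node $c$ receives input $\sum_{q\text{ increments }c}x_q-\sum_{q\text{ tests }c}x_q$. Its content becomes the new counter value. Moreover, $o=1$ if the current instruction is a failed test, and $o=0$ otherwise.
3. Node $v_q$ receives input $x_q+o-1-y_q$. Its output becomes $(1-x_q)(1-o)$, and its content becomes $x_qo$.
4. Copying sets $y_q$ to $x_q+o-1+v_q$, which equals $x_qo$.
5. Copying sets $x'_{q'}$ to $\sum_{q:\,\sigma(q)=q'}(x_q-y_q)+\sum_{q:\,\sigma'(q)=q'}y_q$. Here $\sigma(q)$ is the successor of an increment or a successful test, and $\sigma'(q)$ is the successor of a failed test.
6. Copying sets $x_q$ to $x'_q$.

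One round thus performs one step of $\mathcal M$, and all outputs are binary. The claim about $u_0$ follows from the first property of $\mathcal M$.

By the second property, each $o_c$ equals 1 infinitely often. For any $q$, the current instruction is infinitely often an increment other than $q$, in which case $v_q=1-y_q=1$. The next instruction also differs from $q$ infinitely often, in which case $1-x'_q=1-x_q=1$. $\square$

We now implement the network with offsets, so that every instruction is needed in every round.

**Proposition 3.3.** *For every $d\ge1$, there are a single-use program $\Pi$, a test $i^*$, a constant $K$, and initial counter values computable from $k$, with the following properties.*

1. *For every $k$, the run starting at $i^*$ is $K$-fair.*
2. *The test $i^*$ fails exactly $|W_k|$ times. Every other test fails infinitely often.*
3. *The only way to pass to $i^*$ is through a chain of $d$ jumps, which can be entered only at its beginning.*

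**Proof:** Choose $L\ge2$ large enough that, for every node $j$,
$$\lambda_j=L+\beta_j-\sum_i(w_{ji}^++2w_{ji}^-)\ge1.$$
Give node $j$ three counters $A_j,B_j,B'_j$. The program cycles through the nodes, executing the following block for node $j$.

- Add $\lambda_j$ to $A_j$. Repeat $L$ times: test $A_j$, and on success increment $B_j$.
- Repeat $L+1$ times: test $B_j$, and on failure increment $B'_j$.
- Repeat 3 times: test $B'_j$. On success add $w_{ij}^+$ to each $A_i$, and on failure add $w_{ij}^-$ to each $A_i$.

Adding a constant is a string of increments. Each "repeat" is a loop with a private counter, which is loaded beforehand and tested at the head of the loop. Every counter therefore has exactly one test.

Define
$$t_{ji}=w_{ji}^+(1+u_i)+w_{ji}^-(2-u_i)=w_{ji}u_i+w_{ji}^++2w_{ji}^-.$$
Initialize $A_j=z_j+\sum_{i\ge j}t_{ji}$ from the initial network data, and set all other counters to zero. We claim that block $j$ always begins with $A_j=z_j+\sum_it_{ji}$, evaluated at the latest outputs.

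If so, adding $\lambda_j$ gives $A_j=L+s_j\ge1$. Let $u_j=s_j^-$ be the new output. The first loop has $L-u_j$ successes and $u_j$ failures, and leaves $A_j=s_j^+$. The second loop empties $B_j$, with $L-u_j$ successes and $1+u_j$ failures. The third empties $B'_j$, with $1+u_j$ successes and $2-u_j$ failures, so it adds $t_{ij}$ to each $A_i$. Each block's third loop runs exactly once between consecutive executions of the first loop of block $j$. The claim follows by induction.

Thus, in every round, every instruction is executed and every test succeeds. The test of $A_j$ fails $u_j$ times, and every other test fails at least once. Rounds have bounded length.

It remains to give each counter a single increment. Suppose that $c$ has increments $i_1,\dots,i_t$ with $t\ge2$. Introduce counters $f_1,\dots,f_{t-1}$, initially zero. Replace $i_a$ by an increment of $f_a$ for $a<t$, and replace $i_t$ by a jump. All of these lead to one new increment of $c$, followed by tests of $f_1,\dots,f_{t-1}$ in turn. Success on $f_a$ returns to the old successor of $i_a$. Failure of the last test returns to the old successor of $i_t$. The computation is unchanged. Since every $i_a$ occurred in every round, every new test both succeeds and fails in every round.

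Let $i^*$ be the test of $A_0$, and insert $d$ jumps before it. Start the run at the first execution of $i^*$, with the counter values reached at that moment. Take $K$ to be twice a bound on the length of a round. Proposition 3.2 gives the stated numbers of failures. $\square$

### 3.3 Undecidability of exploration and learning

Apply Section 3.1 to $\Pi$. The graph does not depend on $k$. Write $\Sigma^0_k$ for the resulting prior covariance, $H^*=S^0$ for the entry state of $i^*$, $R^*$ for the state following it, and $e^*$ for the failure edge out of $R^*$.

**Theorem 3.1.** *For every rational $\gamma\in(0,1)$, there are a finite deterministic process with constant rewards, an edge $e^*$, and a computable sequence of rational one-factor covariances $\Sigma^0_k$, satisfying Assumption 2.1, such that offline KG with the exact prior mean behaves as follows.*

1. *It visits every state with bounded gaps, and the bound does not depend on $k$.*
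2. *It visits every state-action pair other than $e^*$ infinitely often.*
3. *It visits $e^*$ exactly $|W_k|$ times.*

*Hence the set of $k$ for which every pair is visited infinitely often is $\Pi^0_2$-complete.*

**Proof:** By Propositions 3.1 and 3.3, KG executes $\Pi$. Each instruction takes at most six transitions. By fairness, every state and every edge other than a failure edge is therefore visited in any $6(K+1)$ consecutive transitions. In particular, the graph is strongly connected even without its failure edges. The failure edges are covered by the second statement of Proposition 3.3. $\square$

We now make $e^*$ essential to the optimal policy. Set $\zeta=(1-\gamma)^2/8$, choose $d$ with $\gamma^d\le(1-\gamma)/8$, and require also $m_0\ge|E|/\zeta$. Redirect $e^*$ to $H^*$. For an integer $r\ge4(m_0+1)$ and $\eta\in\{0,1\}$, set
$$C(e^*)=1-\gamma+r,\qquad \bar V^0(e^*)=1-G,\qquad G=(r+\eta)/\gamma.\tag{8}$$
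Then $\bar Q^0(e^*)=1-\eta$, so the prior mean conceals the extra reward. Assumption 2.1 still holds.

Starting from $H^*$, edge $e^*$ cannot be used at time 0 or at two consecutive times. It is therefore optimal to alternate between $H^*$ and $R^*$, and
$$J^*=1+\frac{\gamma r}{1-\gamma^2}.\tag{9}$$
The next result shows that a single trial of $e^*$ settles this permanently. Let $e'$ be the other edge out of $R^*$.

**Proposition 3.4.** *In the process (8), let the edges be chosen by any exploration policy, with beliefs updated by (1). Then $\bar Q^n(e)\ge1$ for all $e\ne e^*$ and all $n$. If $N^n_{e^*}\ge1$, then $\bar Q^n(e^*)\ge\bar Q^n(e')+1$.*

**Proof:** Let $Y^n=\bar V^n-\bar V^0$, and let
$$O^n(e)=\sum_{t<n:\ e^t=e}\big(\hat v^{t+1}-\bar V^0(e)\big).$$
The update (1) adds $\hat v^{n+1}$ to coordinate $e^n$ of $(\Sigma^n)^{-1}\bar V^n$. Hence $Y^n=\Sigma^nO^n$, or equivalently
$$M^n_eY^n(e)=O^n(e)+\ell_e\sum_y\ell_yY^n(y).\tag{10}$$
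Every state has an outgoing edge other than $e^*$. Thus, if $Y^t\ge0$,
$$0\le\hat v^{t+1}-\bar V^0(e^t)-G\,1_{\{e^t=e^*\}}\le\gamma\max_{y\in\mathcal X(h(e^t))}Y^t(y).\tag{11}$$
Since $\Sigma^n$ has positive entries, induction gives $Y^n\ge0$ for all $n$. This proves the first statement.

Fix $n$ with $N^n_{e^*}\ge1$. Let $\rho=N^n_{e^*}/M^n_{e^*}$. This ratio is nondecreasing in time and is at least $1/(m_0+1)$. Write $\hat Y(e)=\max_{t\le n}Y^t(e)$ and $\hat Y=\max_e\hat Y(e)$. From (10), (11) and $|E|/m_0\le\zeta$, we obtain $Y^n(e^*)\ge\rho G$ and
$$\hat Y(e)\le\rho G\,1_{\{e=e^*\}}+\gamma\max_{y\in\mathcal X(h(e))}\hat Y(y)+\zeta\hat Y.\tag{12}$$
Maximizing over $e$ gives $\hat Y\le\rho G/(1-\gamma-\zeta)\le2\rho G/(1-\gamma)$.

A walk beginning with $e'$ must traverse the chain of $d$ jumps before it can use $e^*$. We may therefore iterate (12) $d$ times from $e'$ without meeting its first term:
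$$\hat Y(e')\le\Big(\gamma^d+\frac{\zeta}{1-\gamma}\Big)\hat Y\le\frac{1-\gamma}{4}\hat Y\le\frac{\rho G}{2}.$$
Consequently,
$$\bar Q^n(e^*)-\bar Q^n(e')\ge-\eta+\frac{\gamma\rho G}{2}\ge-1+\frac{r}{2(m_0+1)}\ge1.\qquad\square$$

We can now state the main result.

**Theorem 3.2.** *For every rational $\gamma\in(0,1)$ and every $\varepsilon\in(0,1)$, there are a finite deterministic process, a prior mean, and a computable sequence of rational one-factor covariances $\Sigma^0_k$, satisfying Assumption 2.1, with the following property. For each $k$ there is a time $\tau_k\le\infty$, finite if and only if $W_k\ne\emptyset$, such that offline KG gives*
$$J^N\le\varepsilon J^*\quad\text{for }N<\tau_k,\qquad\qquad J^N=J^*\quad\text{for }N\ge\tau_k.$$
*If $\tau_k=\infty$, every state is visited with bounded gaps, and every state-action pair but one is visited infinitely often.*

**Proof:** Use (8) with $\eta=1$, and require also $r\ge1/(\gamma\varepsilon)$. Let $\tau_k$ be the first $N$ with $N^N_{e^*}\ge1$. By Proposition 3.1, KG executes $\Pi$ until it selects $e^*$. By Proposition 3.3, this happens if and only if $W_k\ne\emptyset$.

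For $N<\tau_k$ we have $\bar V^N=\bar V^0$. Thus $\bar Q^N(e^*)=0$ and all other edges have estimate 1. A greedy policy neither retires nor uses $e^*$, so $J^N=1\le\varepsilon J^*$ by (9).

For $N\ge\tau_k$, Proposition 3.4 shows that the greedy policy alternates between $H^*$ and $R^*$, which is optimal. The final statement follows as in Theorem 3.1. $\square$

**Corollary 3.1.** *On the process of Theorem 3.2, it is undecidable from $k$ whether offline KG learns an optimal policy. No computable function $f$ satisfies $\tau_k\le f(k)$ whenever $\tau_k<\infty$. In contrast, uniformly random exploration with the same updates learns an optimal policy in expected time bounded independently of $k$.*

**Proof:** The first statement is immediate. Given such an $f$, running $\Pi$ for $f(k)$ instructions would decide whether $W_k\ne\emptyset$. A random walk on the fixed strongly connected graph traverses $e^*$ in finite expected time, and Proposition 3.4 then applies. $\square$

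Since $\Sigma^0_k$ is computable from $k$, the corollary rules out any computable training bound in terms of the full problem data, even for instances on which KG is promised to succeed. Moreover, all choices up to the first selection of $e^*$ are strict, and (1)–(2) are continuous in the data. Each finite delay $\tau_k$ in trying $e^*$ therefore persists under small perturbations of the rewards and the prior. The allowed perturbation depends on $k$.

## 4 Extensions to online KG and other priors

### 4.1 Online learning

When the available actions have equal estimates, the online and offline rules coincide. The construction therefore carries over.

**Theorem 4.1.** *Theorem 3.1 also holds for online KG. In the process (8) with $\eta=0$, online KG eventually follows the optimal cycle forever if $W_k\ne\emptyset$. Otherwise it earns $1-\gamma$ in every period, whereas the optimal cycle averages $1-\gamma+r/2$. It is undecidable from $k$ which case occurs.*

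**Proof:** In Theorem 3.1, all estimates $\bar Q^n$ equal 1. The same holds in (8) with $\eta=0$ until $e^*$ is selected. During this time, online KG never retires and agrees with offline KG.

After $e^*$ is selected, Proposition 3.4 gives it an advantage of at least 1 over $e'$. By (2) and (4), $\nu^n(e')\le\phi(0)\max_{y\in\mathcal X(h(e'))}b^n(e',y)<1$, while $\nu^n(e^*)\ge0$. The policy thus selects $e^*$ at every later visit to $R^*$. It never retires, because the estimates on the cycle are positive. $\square$

### 4.2 Priors with conditional independence

The proof of RMPB's Theorem 3.1 relies on their Proposition 3.1(2), which states that two finitely visited pairs keep a nonzero covariance in the limit. By (3), this holds for one-factor priors. It does not follow from Assumption 2.1, and neither does their theorem.

**Proposition 4.1.** *There is a three-state process satisfying Assumption 2.1 on which offline KG never visits one of the states.*

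**Proof:** Number the edges
$$1:S\to S',\qquad 2:S\to S'',\qquad 3:S''\to S,\qquad 4:S'\to S.$$
Start at $S$, with all rewards $1-\gamma$, $\bar V^0\equiv1$, and $\Sigma^0(i,j)=2^{-|i-j|}$. The means never change, so $\nu^n(1)=\psi(b^n(1,4))$ and $\nu^n(2)=\psi(b^n(2,3))$ whenever these slopes are positive.

Under this prior, the centered values satisfy $V_1=V_2/2+\epsilon_1$ and $V_4=V_3/2+\epsilon_4$. Here $\epsilon_1$, $\epsilon_4$ and $(V_2,V_3)$ are independent, and each $\epsilon_i$ has variance $3/4$. As long as only edges 2 and 3 have been observed,
$$\Sigma^n(1,4)=\tfrac14\Sigma^n(2,3),\qquad \Sigma^n(1,1)=\tfrac34+\tfrac14\Sigma^n(2,2)\ge\Sigma^n(2,2).$$
Also $\Sigma^n(2,3)>0$, because these observations leave the negative off-diagonal entry of the precision matrix of $(V_2,V_3)$ unchanged. Hence $0<b^n(1,4)\le b^n(2,3)/4$. By induction, KG always selects edge 2 at $S$. $\square$

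The same effect moves the undecidability from actions to states.

**Corollary 4.1.** *There is a fixed finite deterministic process for which it is undecidable, given a rational prior satisfying Assumption 2.1, whether offline KG ever reaches a specified state.*

**Proof:** In Theorem 3.1, subdivide $e^*$ by a new state $S^*$, giving edges $e_1,e_2$ with reward $1-\gamma$ and prior mean 1. Let $y$ be the edge out of $h(e_2)$. Keep the parameters $m_e,\ell_e$ of the one-factor prior on the remaining edges. Let the values of $e_1$ and $e_2$ be that of $y$ plus independent standard normal terms. Assumption 2.1 holds.

Until $e_1$ is selected, $\Sigma^n(e_1,e_2)=v$ and $\Sigma^n(e_1,e_1)=1+v$, where $v=\Sigma^n(y,y)$. In the notation of Proposition 3.1, equation (3) gives $1/(\Lambda\xi)\le v\le2/\xi\le1$. Thus $\nu^n(e_1)=\psi(b)$ with
$$\frac{\gamma}{2\Lambda\xi}\le b=\frac{\gamma v}{\sqrt{2+v}}\le\frac2\xi.$$
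If the tested counter is positive, $e_1$ loses to $RT$ by (6). If it is zero, $RT$ has slope at most $2\gamma\theta/\xi^2<b$, so $e_1$ wins. All other choices are as before. Hence $S^*$ is reached if and only if $W_k\ne\emptyset$. $\square$

## 5 Conclusion

We have shown that the KG policy for ADP can carry out arbitrary computations through its own exploration decisions. As a result, no decidable criterion characterizes when offline KG explores every action or learns an optimal policy, and no computable bound covers all instances on which it learns. These obstructions arise with one-factor priors, and they are present even when every state is visited with positive frequency.

The constructions use exactly tied estimates and do not describe typical applications. They leave room for sufficient conditions, and for guarantees on modified policies that force exploration. We do not know whether the undecidability persists when the estimated action values are required to stay separated, or when the prior is restricted to the power-exponential family suggested by RMPB.

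## References

Akash, Fekete, Lee, López-Ortiz, Maftuleac & McLurkin (2016). Lower bounds for graph exploration using local policies. arXiv:1603.05944.

Andrade, Frongillo & Piliouras (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

Ani, Demaine, Hendrickson & Lynch (2020). Trains, games, and complexity: 0/1/2-player motion planning through input/output gadgets. arXiv:2005.03192.

Brezzi & Lai (2000). Incomplete learning from endogenous data in dynamic allocation. *Econometrica* 68(6).

Chalcraft & Greene (1994). Train sets. *Eureka* 53.

Chen & Ryzhov (2020). Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research* 68(1), 295–307.

Edwards, Fearnhead & Glazebrook (2016). On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970.

Frazier, Powell & Dayanik (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization* 47(5), 2410–2439.

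Frazier, Powell & Dayanik (2009). The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21(4).

Gamarnik & Katz (2010). Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

Li & Gao (2022). On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

Minsky (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall.

Osband, Van Roy, Russo & Wen (2019). Deep exploration via randomized value functions. *Journal of Machine Learning Research* 20.

Powell (2011). *Approximate Dynamic Programming*, 2nd ed. Wiley.

Ryzhov, Mes, Powell & van den Berg (2015). Bayesian exploration for approximate dynamic programming. Manuscript of July 22, 2015. Revised version in *Operations Research* 67(1), 198–214 (2019).

Soare (1987). *Recursively Enumerable Sets and Degrees.* Springer.
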